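\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Square-Root Law for the Structures Selected by\\ Complexity-Aware Training of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity-aware training prunes the units and layers of a residual network with Bernoulli gates, at prices normalized by the size of the starting network. We ask how the selected structure depends on that size. For smooth activations and losses, we prove that an optimal sub-network of a network with $L$ blocks of $w$ units has $O(\sqrt L)$ blocks and $O(\sqrt{Lw})$ units, whatever the dimension and the number of samples. Its weight-decayed loss is within $O(L^{-1/2})$ of that of the best unpruned network. Both size bounds are attained on a fixed dataset. On the same dataset, the best unpruned network is a local minimizer at which all $L$ blocks survive. The cause is that a gate is not credited with the weight decay that pruning saves. Once it is credited, the optimum is unchanged and every bounded stationary point obeys the square-root law, provided the activation has no curvature at the origin. For activations such as GELU the exponent becomes $2/3$, and testing one sign change per unit restores $1/2$. For ReLU networks with Lipschitz losses, the exponent of the optimum itself is $2/3$. All exponents are sharp among networks of bounded weight norm.
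\end{abstract}

\section{Introduction}
Deep residual networks are usually built larger than their task requires and then reduced by pruning. Removing units lowers the amount of computation, while removing layers shortens its sequential part. Guenter and Sideris \cite{GS}, building on \cite{GSunit,GSlayer}, perform both during training. They attach a Bernoulli gate to each unit and each block, and minimize the expected loss plus weight decay plus a complexity index with three hyperparameters $\nu,\alpha,\beta$. They prove that the minimum is attained by a deterministic network, which is their optimal structure.

However, the size of this structure has not been analyzed. Each term of the complexity index is divided by its value for the unpruned network, so the starting architecture acts as a further hyperparameter. This raises the following question. \emph{If the data and the hyperparameters are fixed and training starts from $L$ blocks of $w$ units, how many blocks and units survive?} One might expect a bounded number, determined by the data. One might also expect a fixed fraction, since the index measures fractions. Comparison with the empty network gives only a bound linear in $L$.

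\subsection{Overview of the Results and Summary of Contributions}
For the optimum, the second guess is never right and the first can fail. An optimal sub-network of a smooth $L\times w$ network has $O(\sqrt L)$ blocks and $O(\sqrt{Lw})$ units (Theorem~\ref{thm:opt}). On a fixed dataset, its shape is $\sqrt L\times\sqrt w$ up to constant factors (Theorem~\ref{thm:tanh}).

Local minimizers behave differently. At trained weights, the gate gradient of \cite{GS} is a magnitude test to leading order (Proposition~\ref{prop:mag}), and the whole network can pass this test (Theorem~\ref{thm:local}). Multiplying the weight decay of each unit by its gates cancels the leading term and leaves the optimum unchanged. We bound the size of all stationary points of the modified objective, including those with fractional gates (Theorem~\ref{thm:gated}). Local descent with increasing prices then reaches the square-root size at a cost of $O(L^{-1/2})$ (Corollary~\ref{cor:cont}). Table~\ref{tab} collects the exponents.

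\begin{table}[h]
\centering
\caption{Largest possible depth among networks of bounded weight norm, as $L\to\infty$ with $w,\nu,\alpha$ fixed. Every entry is both an upper and a lower bound. In the two starred lower bounds, the data and the weight decay coefficient vary with $L$. In the others they are fixed. The lower bounds for ReLU use non-smooth losses.}\label{tab}
\medskip
\begin{tabular}{lccc}
Activation & Global minimizers & Local minimizers & Local minimizers, gated decay\\ \hline
$\tanh$ & $L^{1/2}$ & $L$ & $L^{1/2}$\rule{0pt}{2.6ex}\\
GELU, SiLU & $L^{1/2}$ ($*$) & $L$ & $L^{2/3}$\\
ReLU & $L^{2/3}$ ($*$) & $L$ & $L$
\end{tabular}
\end{table}

Section~\ref{sec:form} fixes the model, and Section~\ref{sec:main} states the main results. Earlier work is discussed in Section~\ref{sec:lit}, the remaining lower bounds are in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendices.

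\medskip
\noindent\emph{Notation:} $\norm\cdot$ is the Euclidean norm, $\norm X_q=(\E\norm X^q)^{1/q}$, and $\bar z=(z,1)$. The letters $M$ and $c$ denote positive constants that may change between occurrences. We write $f\asymp g$ if $cg\le f\le Mg$.

\section{Problem Formulation and Background Material}\label{sec:form}
\subsection{Network and Objective}
We take the residual structure of \cite{GS} with fully connected blocks and identity skip connections, and with no gate, bias or activation on the skip path:
\begin{equation}\label{eq:net}
z^1=x\in\R^d,\qquad z^{l+1}=z^l+\xi_B^l\sum_{i=1}^w\xi_i^l\,v_i^l\,a(u_i^l\cdot\bar z^l),\qquad l=1,\dots,L.
\end{equation}
The weights $u_i^l\in\R^{d+1}$ and $v_i^l\in\R^d$ are collected in $W$. The gates $\xi_B^l,\xi_i^l$ are independent Bernoulli variables, whose means $\theta_B^l,\theta_i^l\in[0,1]$ are collected in $\Theta$. Let $C(W,\Theta)=\E\,\ell(z^{L+1},y)$, with the expectation over the gates and a finite dataset. A fixed read-out can be absorbed in $\ell$.

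The \emph{mass} of a unit is $s_i^l=\frac12(\norm{u_i^l}^2+\norm{v_i^l}^2)$, and the mass of a set of units is the sum of their masses. All units of \eqref{eq:net} have the same FLOP and parameter counts. Hence $\beta$, which weighs these counts against each other, drops out, and the objective of \cite{GS} is
\begin{equation}\label{eq:L}
\cL=C+\lambda\sum_{l,i}s_i^l+\sum_l\theta_B^l\Big(\rho+r\sum_i\theta_i^l\Big),\qquad \rho=\frac{\nu\alpha}{L},\quad r=\frac{\nu}{Lw}.
\end{equation}
Here $\lambda,\nu>0$ and $\alpha\ge0$. We call $\rho$ the price of a block and $r$ the price of a unit.

A unit is \emph{active} if $\xi_B^l\xi_i^l=1$, and a block is active if it contains an active unit. We write $K$ and $D$ for the expected numbers of active units and blocks, and $S$ for the expected mass of the active units. A point $(W,\Theta)$ is \emph{$B$-bounded} if $S\le B$ and every block has mass at most $B$. The \emph{weight-decayed loss} of a deterministic network is $H=C+\lambda S$. Its minimum over the weights of the unpruned network is $H^\star$.

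We always assume (A1), together with either (A2) or (A3).
\begin{itemize}
\item[(A1)] $\ell\ge0$, $\E\,\ell(x,y)\le1$, and $\norm{u\cdot x}_6\le2\norm u$ for all $u\in\R^d$.
\item[(A2)] $a\in C^3$, $a(0)=0$ and $|a'|,|a''|,|a'''|\le A$. The gradient of $\ell(\cdot,y)$ is $1$-Lipschitz.
\item[(A3)] $a$ is the ReLU, and either $\ell(\cdot,y)$ or its gradient is $1$-Lipschitz. In this case we put $A=1$.
\end{itemize}
Assumption (A1) allows inputs of norm $\sqrt d$, such as uniformly distributed sign vectors.

\subsection{Gated Weight Decay}
We compare \eqref{eq:L} with the objective in which, as in \cite{LWK}, only active units pay weight decay:
\begin{equation}\label{eq:Lg}
\cL_g=C+\sum_l\theta_B^l\Big(\rho+\sum_i\theta_i^l\,(r+\lambda s_i^l)\Big).
\end{equation}

\begin{lemma}\label{lem:same}
The objectives $\cL$ and $\cL_g$ have the same minimum, which is at least $H^\star$. Every global minimizer of $\cL$ minimizes $\cL_g$ and is $(1/\lambda)$-bounded. Each of its units is either surely active, or surely inactive with zero weights.
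\end{lemma}
\begin{proof}
The function $\cL$ is continuous and coercive in $W$, so it attains its minimum. Let $W_\xi$ be $W$ with the inactive units set to zero. Then
\[
\cL(W,\Theta)\ge\cL_g(W,\Theta)=\E_\xi\,\cL(W_\xi,\xi)\ge\min\cL\ge H^\star.
\]
At a minimizer of $\cL$ the first two inequalities are equalities. By the first, a unit that is not surely active has zero weights. By the second, every realization is optimal, and so has no active unit with zero weights because $r>0$. Comparison with the empty network gives $\lambda S\le1$.
\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Size of the Optimal Structure}
\begin{theorem}\label{thm:opt}
Consider a $B$-bounded global minimizer of $\cL$; one may always take $B=1/\lambda$. There is a constant $M$, depending only on $A$ and $B$, such that the following hold.
\begin{itemize}
\item[(a)] Under (A2),
\[
K\le M\sqrt{\frac{Lw}{\nu}},\qquad D\le M\sqrt{\frac{L}{\nu(\alpha+1/w)}}.
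\]
\item[(b)] Under (A3), $K\le M(Lw/\nu)^{2/3}$. If $\alpha>0$, then also $D\le1+2K/w+M\sqrt{L/(\nu\alpha)}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}
Thus the optimal pruning ratio tends to $100\%$ as the starting network grows, for every fixed $\lambda$ and $\nu$.

\subsection{Local Minimizers}
Gradient descent on \eqref{eq:L} keeps a gate open if closing it would raise $C$ by more than the price saved. At trained weights, this increase has a form that does not depend on the data to leading order.

\begin{proposition}\label{prop:mag}
Assume (A2). Consider a $B$-bounded point with deterministic gates and $\nabla_W\cL=0$. Switching off an active unit or block of mass $s$ raises $C$ by
\begin{equation}\label{eq:mag}
\lambda s+O\big(|a''(0)|s^{3/2}+s^2\big),
\end{equation}
where the implied constant depends only on $A$ and $B$.
\end{proposition}
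\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

A block of small mass is therefore kept as soon as $\lambda s$ exceeds its price, up to the error term. Yet deleting the block also allows its weights to be set to zero, which recovers exactly $\lambda s$. Its real contribution to the objective is only the error term in \eqref{eq:mag}. This discrepancy can prevent all pruning.

Call $a$ \emph{regular} if it satisfies (A2), $a'(0)>0$, and either $a''(0)\ne0$ or $a'''(0)<0$. The activations $\tanh$, GELU and SiLU are regular.

\begin{theorem}\label{thm:local}
Let $a$ be regular with the squared loss, or the ReLU with the absolute loss. There are a one-point dataset with $d=1$ and constants $\lambda,c_0,L_0>0$ with the following property. Whenever $\nu(1+\alpha)\le c_0$, $L\ge L_0$ and $w\ge1$, the objective $\cL$ has a $1$-bounded local minimizer at which all gates equal one and all gate derivatives are strictly negative. For $\tanh$ and the ReLU, its weights attain $H^\star$.
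\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A local minimizer of a real-analytic function is a Lyapunov stable equilibrium of its gradient flow \cite{AK}. Hence, for $\tanh$, GELU and SiLU, the projected ODE of \cite{GS} never moves a gate when started with all gates at one and weights close to those of Theorem~\ref{thm:local}.

\subsection{Stationary Points under Gated Weight Decay}
A point is \emph{stationary} if it is an equilibrium of the projected gradient flow. This means that the weight gradient vanishes, and that each gate derivative is $\le0$ where the gate parameter is positive and $\ge0$ where it is below one. To \emph{negate} a unit is to replace $(u,v)$ by $(-u,-v)$.

\begin{theorem}\label{thm:gated}
Assume (A2). Every $B$-bounded stationary point of $\cL_g$ satisfies
\begin{equation}\label{eq:gated}
r^\gamma K\le M,\qquad \rho^\gamma\sum_l\theta_B^l\le M,\qquad (\rho+r)^\gamma D\le M
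\end{equation}
with $\gamma=2/3$ and $M$ depending only on $A$ and $B$. The same holds with $\gamma=1/2$ under the condition
\begin{itemize}
\item[(N)] either $a''(0)=0$, or no negation of a single unit lowers $\cL_g$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

A size bound alone does not exclude a small network with a poor loss. This can be excluded by raising the price gradually.

\begin{corollary}\label{cor:cont}
Assume (A2). Let $X_{-1}$ be any unpruned network, with weight-decayed loss $H_0$, and let $\nu_k=2^{k-n}\nu$ for $k=0,\dots,n$. For each $k$, let $X_k$ be a $B$-bounded stationary point of $\cL_g$ at level $\nu_k$ that satisfies (N) and is no worse than $X_{k-1}$ at that level. Then, with $M$ depending only on $A$ and $B$,
\[
\cL_g(X_n)\le H_0+2^{-n}\nu(1+\alpha)+M\sqrt{\rho+r}.
\]
In particular, $H^\star\le\min\cL\le H^\star+M\sqrt{\nu(1+\alpha)/L}$, with $M$ depending only on $A$ and $\lambda$.
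\end{corollary}
\begin{proof}
The value of $X_0$ is at most $H_0+\nu_0(1+\alpha)$. Passing from $\nu_k$ to $\nu_{k+1}$ raises the value of $X_k$ by its complexity term at level $\nu_k$. By \eqref{eq:gated}, this term is at most $M2^{(k-n)/2}\sqrt{\rho+r}$. Summation over $k$ gives the first claim. For the second, take $H_0=H^\star$, let each $X_k$ minimize $\cL$ at level $\nu_k$, apply Lemma~\ref{lem:same}, and let $n\to\infty$.
\end{proof}

For fixed $\nu,\alpha>0$, this procedure needs $O(\log L)$ rounds of local descent. Started from the best unpruned network, it ends with $O(\sqrt L)$ blocks and within $O(L^{-1/2})$ of the global optimum. With $\cL$ in place of $\cL_g$, the $\tanh$ network of Theorem~\ref{thm:local} is a local minimizer in every round, and it misses the optimum by $\nu(1+\alpha)-O(L^{-1/2})$.

\section{Review of Related Literature}\label{sec:lit}
\noindent\emph{Pruning with Gates:} The papers \cite{GSunit,GSlayer,GS} establish domains of attraction for pruned structures, and the last two show that optima can be taken deterministic. Lemma~\ref{lem:same} is a small refinement of the latter fact. They do not bound the number of surviving structures. Averaging the squared weight norm over the gates is due to Louizos, Welling and Kingma \cite{LWK}. Our contribution is its effect on the size of stationary points. Butkus et al.\ \cite{BGK} study separate costs for breadth and depth experimentally.

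\medskip
\noindent\emph{Second-Order Thresholds:} In $\ell_0$-penalized least squares, the nonzero coefficients of a global minimizer are at least of the order of the square root of the price \cite{Nik}. The same is true of coordinate-wise minima with an added convex penalty \cite{HM}. Optimal Brain Damage \cite{OBD} rests on a similar expansion. Theorem~\ref{thm:gated} is a nonlinear counterpart. A second-order expansion in the weights of a network bounds the value of a unit by $O(s)$, which gives only a linear size bound. We obtain $O(s^2)$, which is of fourth order in the weights. Stationarity cancels the quadratic term, and negation controls the cubic one.

\medskip
\noindent\emph{Sizes of Regularized Networks:} Jacot et al.\ \cite{Jac} show that, at fixed depth, widths above $N(N+1)$ do not improve the weight-decayed optimum of a homogeneous network on $N$ samples. Nakhleh and Nowak \cite{NN} obtain sparsest shallow interpolants from $\ell^p$ penalties, and Boix-Adsera \cite{Boix} computes minimal weight norms of linear residual networks. Wang et al.\ \cite{WWZ} compress the widths of analytic networks at unchanged depth. None of these prices layers. We know of no earlier bound on the depth selected by \eqref{eq:L} that is sublinear in $L$.

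\medskip
\noindent\emph{Sampling and Discretization:} Our proof for the ReLU uses Maurey's sampling argument \cite{Pis,Bar}, which E, Ma and Wang \cite{EMW} applied to residual networks. Chizat \cite{Chi} shows that trained residual networks approach their infinite-depth limit at rate $1/L+1/\sqrt{Lw}$, and \cite{CCM} derives network shapes from estimates of this kind. The same two sources of error appear in Theorem~\ref{thm:opt}(b). Sampling does not give part (a), since rescaling a non-homogeneous unit does not scale its output and its mass by a common factor.

\section{Worst-Case Examples}\label{sec:ex}
In this section $\nu>0$ and $\alpha\ge0$ are fixed and $L$ is sufficiently large. Constants may depend on $a,\nu,\alpha$, but not on $L$ or $w$.

\begin{theorem}\label{thm:tanh}
Let $a=\tanh$, with the dataset and $\lambda$ of Theorem~\ref{thm:local}. For every $w\ge1$, each global minimizer of $\cL$ satisfies
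\[
K\asymp\sqrt{Lw},\qquad D\asymp\min\Big\{L,\ \sqrt{L/(\alpha+1/w)}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For $\alpha>0$, the optimum therefore has on the order of $\sqrt L$ blocks, with mean width of order $\sqrt w$. For $\alpha=0$ and $w\le L$, it has on the order of $\sqrt{Lw}$ blocks, with bounded mean width. The next result completes Table~\ref{tab}.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $a$ be regular with $a''(0)\ne0$. For the dataset and $\lambda$ of Theorem~\ref{thm:local} and every $w$, the objective $\cL_g$ has a $1$-bounded local minimizer with $D\ge cL^{2/3}$.
\item[(b)] For the ReLU, the local minimizer of Theorem~\ref{thm:local} is also one of $\cL_g$. For that dataset and $\lambda$ and every $w$, each global minimizer of $\cL$ has $D\ge c\sqrt L$.
\item[(c)] Let $a$ be regular and $\gamma=1/2$, or the ReLU and $\gamma=2/3$. For $w\le L$, there are a dataset, a loss and $\lambda>0$, satisfying our assumptions, for which each global minimizer of $\cL$ is $2$-bounded and has $K\ge c(Lw)^\gamma$.
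\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Since $D\ge K/w$, parts (b) and (c) match Theorem~\ref{thm:opt}(b). For $\alpha>0$, the worst-case optimal depth of bounded ReLU networks is of exact order $\sqrt L+L^{2/3}w^{-1/3}$, uniformly in $w$.

\section{Conclusion}\label{sec:con}
In the smooth case, the optimal structure of complexity-aware training grows at most like the square root of the starting network, and this rate is attained. Local minimizers can retain the whole network. Gating the weight decay, together with a sign test when $a''(0)\ne0$, extends the square-root law to all bounded stationary points.

These results concern growth rates. Our constants are exponential in the weight bound $B$, and doubly exponential for fractional gates, so they do not predict the depth of a particular ResNet. Theorem~\ref{thm:gated} uses exact gate derivatives and is not claimed for their straight-through approximation. We have not determined whether the two starred entries of Table~\ref{tab} are attained at fixed $\lambda$, or whether the ReLU exponent $2/3$ is attained with a smooth loss.

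\appendix
\section{Basic Estimates and Proof of Proposition~\ref{prop:mag}}\label{app:est}
In this appendix, networks are deterministic with active mass at most $S$. All constants, including implied ones, are at most $M_0e^{M_0S}$ with $M_0$ depending only on $A$.

A unit of mass $s$ has $\norm u\norm v\le s$. So a block of mass $s^l$ is the identity plus an $As^l$-Lipschitz map, and any sequence of blocks is $e^{AS}$-Lipschitz. Put $\delta_l=\norm{z^l-x}_6$. By (A1), $\norm{u\cdot\bar z^l}_6\le(3+\delta_l)\norm u$. Since $|a(t)|\le A|t|$, it follows that $3+\delta_{l+1}\le(1+As^l)(3+\delta_l)$. Therefore
\begin{equation}\label{eq:mom}
\norm{z^l-x}_6\le3e^{AS},\qquad\norm{u\cdot\bar z^l}_6\le3e^{AS}\norm u.
\end{equation}
In particular, the total output $h$ of a set of units of mass $s$ satisfies $\norm h_6\le Ms$.

A nonnegative loss with $1$-Lipschitz gradient satisfies $\norm{\nabla\ell}^2\le2\ell$. Thus $\norm{\nabla\ell(z,y)}\le\sqrt{2\ell(x,y)}+\norm{z-x}$, and
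\begin{equation}\label{eq:grad}
\norm{\nabla\ell(z^{L+1},y)}_2\le M.
\end{equation}
For either type of loss, two networks with outputs $z,\tilde z$ consequently satisfy
\begin{equation}\label{eq:lip}
|\E\,\ell(z,y)-\E\,\ell(\tilde z,y)|\le M\norm{z-\tilde z}_2.
\end{equation}

Now assume (A2) and fix a block $l$. Let $T$ be the composition of the later blocks, and put $\Psi(z)=\ell(T(z),y)$. The Jacobian of block $k$ is Lipschitz with constant $A\sum_i\norm{v_i^k}\norm{u_i^k}^2\le A\sqrt{2S}\,s^k$. Telescoping the product of Jacobians shows that the Jacobian of $T$ is Lipschitz with constant $A\sqrt{2S}\,Se^{2AS}$. Hence
\begin{equation}\label{eq:psi}
\norm{\nabla\Psi(z+h)-\nabla\Psi(z)}\le M\big(1+\norm{\nabla\ell(T(z),y)}\big)\norm h.
\end{equation}

\begin{lemma}\label{lem:exp}
Let $G$ be a set of active units of block $l$, with mass $s$ and pre-activations $t_i=u_i\cdot\bar z^l$. Let $z_0$ be the output of the block without $G$, and let $g=\nabla\Psi(z_0)$. Let $\phi(\tau)$ be the value of $C$ when all weights of $G$ are multiplied by $\tau\in[-1,1]$. Then
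\begin{equation}\label{eq:exp}
\phi'(\tau)=2P\tau+3Q\tau^2+O(s^2),
\end{equation}
where
\[
P=a'(0)\sum_{i\in G}\E[(g\cdot v_i)t_i],\qquad Q=\tfrac12a''(0)\sum_{i\in G}\E[(g\cdot v_i)t_i^2],\qquad |Q|\le M|a''(0)|s^{3/2}.
\]
Moreover, the mixed second difference of $C$ in the gates of two distinct units $i,j$ of the block is $O(s_is_j)$.
\end{lemma}
\begin{proof}
Put $h(\tau)=\sum_{i\in G}\tau v_ia(\tau t_i)$, so that $\phi'=\E[\nabla\Psi(z_0+h)\cdot h']$. By \eqref{eq:mom}, both $\norm h_4$ and $\norm{h'}_4$ are at most $Ms$. Then \eqref{eq:grad}, \eqref{eq:psi} and H\"older's inequality give $\phi'=\E[g\cdot h']+O(s^2)$. By Taylor's theorem,
\[
h'(\tau)=\sum_{i\in G}v_i\Big(2a'(0)\tau t_i+\tfrac32a''(0)\tau^2t_i^2+O(|t_i|^3)\Big).
\]
The $L^2$ norm of the remainder is at most $M\sum_i\norm{v_i}\norm{u_i}^3\le Ms^2$, and $\norm g_2\le M$. This proves \eqref{eq:exp}. The bound on $Q$ follows from $\sum_i\norm{v_i}\norm{u_i}^2\le\sqrt2\,s^{3/2}$.

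For the last claim, take $G=\{i,j\}$ and let $h_i,h_j$ be the outputs of the two units. The mixed difference equals
\[
\E\int_0^1\big[\nabla\Psi(z_0+\tau h_i+h_j)-\nabla\Psi(z_0+\tau h_i)\big]\cdot h_i\,d\tau.
\]
Since $T(z_0+\tau h_i)$ is the output of a network of mass at most $S$, the same three estimates bound this by $Ms_is_j$.
\end{proof}

Integration of \eqref{eq:exp} gives $\phi(\tau)=\phi(0)+P\tau^2+Q\tau^3+O(s^2)$. Eliminating $P$, we obtain
\begin{align}
\phi(0)-\phi(1)+\tfrac12\phi'(1)&=\tfrac12Q+O(s^2),\label{eq:del}\\
\phi(-1)-\phi(1)&=-2Q+O(s^2).\label{eq:neg}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:mag}]
Inactive units have zero weights, because $\nabla_W\cL=0$. Let $G$ be the unit in question, or the set of active units of the block. The derivative of $\phi(\tau)+\lambda\tau^2s$ vanishes at $\tau=1$, so $\frac12\phi'(1)=-\lambda s$. Now apply \eqref{eq:del}.
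\end{proof}

\section{Proof of Theorem~\ref{thm:gated} and Theorem~\ref{thm:opt}}\label{app:upper}
\subsection{Proof of Theorem~\ref{thm:gated}}
We first check that Lemma~\ref{lem:exp} can be averaged over the gates. The active masses $Y_k$ of the blocks are independent, lie in $[0,B]$, and satisfy $\sum_k\E Y_k\le B$. By convexity,
\[
\E\,e^{M_0\sum_kY_k}\le\prod_k\Big(1+\frac{e^{M_0B}-1}{B}\,\E Y_k\Big)\le\exp(e^{M_0B}-1).
\]
Prescribing the gates of one block costs at most a further factor $e^{M_0B}$. So the estimates of Appendix~\ref{app:est} hold after averaging, with constants depending only on $A$ and $B$.

Fix a block with $\theta_B>0$, omit its superscript, and let $\theta$ be the vector of its unit gate parameters. For $\vartheta\in[0,1]^w$, let $C_1(\vartheta)$ be the expected loss when $\xi_B=1$ and the unit gates have means $\vartheta$. Put
\[
F(\vartheta)=C_1(\vartheta)-C_1(0)+\sum_i\vartheta_i(r+\lambda s_i).
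\]
Then $\cL_g$ equals $\theta_B(\rho+F(\theta))$ plus terms that do not involve this block. The function $F$ is multilinear, $F(0)=0$, and Lemma~\ref{lem:exp} gives $|\partial_i\partial_jF|\le Ms_is_j$ on the whole cube.

\emph{Units.} Let $\theta_i>0$. Apply Lemma~\ref{lem:exp} to $G=\{i\}$, conditionally on $\xi_B=\xi_i=1$, and average $\phi$ and $Q$ over the other gates. Stationarity in the weights gives $\frac12\phi'(1)=-\lambda s_i$. Stationarity in $\theta_i$ and \eqref{eq:del} then give
\[
0\le-\partial_iF(\theta)=\phi(0)-\phi(1)-\lambda s_i-r=\tfrac12Q+O(s_i^2)-r.
\]
We always have $Q\le Ms_i^{3/2}$. If $a''(0)=0$, then $Q=0$. If negating the unit does not lower $\cL_g$, then $\phi(-1)\ge\phi(1)$, and \eqref{eq:neg} gives $Q\le Ms_i^2$. Since $s_i\le B$, in each case of the theorem we have
\begin{equation}\label{eq:unit}
0\le-\partial_iF(\theta)\le Ms_i^{1/\gamma}-r.
\end{equation}
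Thus $r^\gamma\le Ms_i$. Multiplying by $\theta_B\theta_i$ and summing over all units gives $r^\gamma K\le MS\le M$.

\emph{Blocks.} Put $\bar s=\sum_i\theta_is_i\le B$. Stationarity gives $\rho+F(\theta)\le0$, and $\partial_iF(\theta)=0$ whenever $0<\theta_i<1$. Expanding $F(0)=0$ about $\theta$ and using \eqref{eq:unit}, we find
\[
\rho\le-F(\theta)\le-\sum_i\theta_i\,\partial_iF(\theta)+M\bar s^2\le M\sum_{i:\,\theta_i=1}s_i^{1/\gamma}+M\bar s^2\le M\bar s^{1/\gamma}.
\]
Thus $\rho^\gamma\le M\bar s$. Multiplying by $\theta_B$ and summing over the blocks gives the second bound in \eqref{eq:gated}. The third follows from $D\le\min\{K,\sum_l\theta_B^l\}$.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}
By Lemma~\ref{lem:same}, the point minimizes $\cL_g$. Under (A2) it is therefore stationary and satisfies (N), and part (a) follows from Theorem~\ref{thm:gated}.

For part (b), assume $K\ge1$. Let $G$ be the set of active units of mass at most $2B/K$, so that $|G|\ge K/2$. For $i\in G$, draw independent uniform signs $\epsilon_i$. Multiply the weights of unit $i$ by $\sqrt{1+\epsilon_i}$, and close its gate if $\epsilon_i=-1$. By homogeneity, both the function computed by the unit and its mass are multiplied by $1+\epsilon_i$. The expected weight decay is unchanged, and the expected price falls by at least $rK/4$.

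Let $\tilde z^l$ be the new states, and let $e_l=\norm{\tilde z^l-z^l}_2$, averaged over the signs as well as the data. Let $h_i$ be the output of unit $i$ in the original network. The new residual branch of block $k$ is $2s^k$-Lipschitz, so
\[
e_{l+1}\le\sum_{k\le l}2s^ke_k+\Big\|\sum_{i\in G\text{ in blocks }\le l}\epsilon_ih_i\Big\|_2\le\sum_{k\le l}2s^ke_k+M\Big(\sum_{i\in G}s_i^2\Big)^{1/2}.
\]
The last sum is at most $2B^2/K$, and the discrete Gr\"onwall inequality gives $e_{L+1}\le MK^{-1/2}$. By \eqref{eq:lip} and optimality, $rK/4\le MK^{-1/2}$. This is the bound on $K$.

For the depth, form $\lfloor D/2\rfloor$ disjoint pairs of consecutive active blocks. At most $K/w$ pairs have more than $w$ active units. Take any other pair, with branches $f,f'$ of masses $s,s'$, and move all its units into the first block. This keeps the weight decay and $K$, and saves $\rho$. The state after the pair changes by $f'(z)-f'(z+f(z))$, whose $L^2$ norm is at most $Mss'$. Optimality and \eqref{eq:lip} give $\rho\le Mss'$, and so $s+s'\ge c\sqrt\rho$. There are therefore at most $M\rho^{-1/2}$ such pairs.\qed

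\section{Proof of Theorems~\ref{thm:local}, \ref{thm:tanh} and \ref{thm:sharp}}\label{app:lower}
We use the following criterion for both objectives. Suppose that the gates are deterministic, the inactive weights vanish, and the active weights locally minimize $H$. Consider all block gates, and all unit gates in blocks with $\theta_B=1$. Suppose that each has a strictly negative derivative if it equals one, and a strictly positive derivative if it equals zero. Then the point is a local minimizer. Indeed, the gate derivatives are continuous, so from any nearby point we can return these gates to their original values without raising the objective. We can then do the same with the weights.

\subsection{A Scalar Network with a Regular Activation}
Replacing $a(t)$ by $-a(-t)$ amounts to negating all weights. We may therefore assume either $a''(0)<0$, and put $j=1$, or $a''(0)=0>a'''(0)$, and put $j=2$. Let $a_1=a'(0)$ and
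\[
\psi(t)=\frac{a(t)a'(t)}{t},\qquad\chi(t)=\frac{ta'(t)}{a(t)}.
\]
Choose $t_0>0$ such that $a$ is strictly concave and $a'\ge a_1/2$ on $[0,t_0]$. On $(0,t_0]$ we have $a'(t)\le a(t)/t\le a_1$, and $\psi$ decreases strictly from $a_1^2$. Moreover,
\begin{equation}\label{eq:chi}
0\le1-\chi(t)\le\log\frac1{\chi(t)}\le\log\frac{a_1^2}{\psi(t)}\asymp t^j,
\end{equation}
where the last relation follows from Taylor's theorem.

Take $x=1$, $y=1+\eta$, $\ell=\frac12(z-y)^2$ and $\lambda=a_1\eta/2$. A network with $H\le\eta^2/2$ has $S\le\eta/a_1$. By \eqref{eq:mom}, we can fix $0<\eta\le\min\{1/4,a_1\}$ such that all pre-activations of every such network satisfy $|t|<t_0$.

Consider $n\ge1$ blocks, where block $l$ has $k_l\ge1$ units and all gates are open. We now write $z_l$ for the states, and put
\[
m_l=\sqrt{1+z_l^2},\qquad\Delta_l=z_{l+1}-z_l,\qquad p_l=-\partial C/\partial z_l.
\]
Let $\mathcal W$ be the closed set of weights for which every unit has $v\ge0$ and pre-activation $t\ge0$. By coercivity, $H$ attains its minimum on $\mathcal W$.

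\begin{lemma}\label{lem:chain}
Every minimizer of $H$ on $\mathcal W$ lies in the interior of $\mathcal W$ and has $S\le1$. The units of block $l$ share their weights $u_l,v_l$ and their pre-activation $t_l$. With constants depending only on $a$ and $\eta$,
\[
\norm{u_l}\asymp v_l\asymp t_l,\qquad p_{l+1}\asymp1,\qquad\sum_lk_lt_l^2\asymp1,\qquad a_1p_{l+1}m_l-\lambda\asymp t_l^j.
\]
The numbers $e_l=\log(a_1p_{l+1}m_{l+1}/\lambda)$, $1\le l\le n$, satisfy $e_l\asymp k_lt_l^2+t_l^j$ and lie within a factor $2$ of each other.
\end{lemma}
\begin{proof}
Comparison with zero weights gives $H\le\eta^2/2$. Hence $S\le1$, all pre-activations lie in $[0,t_0)$, and $1=z_1\le\dots\le z_{n+1}\le1+2\eta$. A unit with $vt=0$ has zero weights, since otherwise setting them to zero would lower $H$. Small changes of the remaining units stay in $\mathcal W$, so each nonzero unit of block $l$ satisfies
\begin{equation}\label{eq:kkt}
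\lambda v=p_{l+1}a(t),\qquad\lambda u=p_{l+1}va'(t)\bar z_l,\qquad\text{and hence}\qquad p_{l+1}m_l\sqrt{\psi(t)}=\lambda.
\end{equation}
These equations determine $t$, $v$ and $u=t\bar z_l/m_l^2$, and they imply $a_1p_{l+1}m_l>\lambda$.

Replacing a zero unit of block $l$ by $u=\epsilon\bar z_l/m_l$, $v=\epsilon$, with small $\epsilon>0$, also stays in $\mathcal W$. It changes $H$ by $(\lambda-a_1p_{l+1}m_l)\epsilon^2+o(\epsilon^2)$. So a zero unit forces $a_1p_{l+1}m_l\le\lambda$. Each block is therefore either zero or made of identical nonzero units. Not all blocks are zero, because $a_1\eta\sqrt2>\lambda$.

For a nonzero block, put $b_l=z_l/m_l^2\le1/2$ and $\chi_l=\chi(t_l)$. The chain rule gives $p_l=(1+\chi_lb_l\Delta_l)p_{l+1}$. For a zero block, $p_l=p_{l+1}$. Thus all $p_l$ are positive, and $e_l$ is defined for $0\le l\le n$. For a nonzero block, \eqref{eq:kkt} yields
\begin{equation}\label{eq:e}
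e_l=\log\frac{m_{l+1}}{m_l}+\frac12\log\frac{a_1^2}{\psi(t_l)},\qquad e_{l-1}-e_l=\log(1+\chi_lb_l\Delta_l)-\log\frac{m_{l+1}}{m_l}.
\end{equation}
Here $\log(m_{l+1}/m_l)$ is the integral of $z/(1+z^2)$ over $[z_l,z_{l+1}]$. On $[1,2]$, this function lies in $[2/5,1/2]$ and is $\frac18$-Lipschitz. Together with \eqref{eq:chi}, this gives
\begin{equation}\label{eq:rec}
e_l\ge\tfrac25\Delta_l+\tfrac12(1-\chi_l)>0,\qquad|e_{l-1}-e_l|\le\tfrac12(1-\chi_l)\Delta_l+\tfrac3{16}\Delta_l^2\le\Delta_le_l.
\end{equation}
A nonzero block thus has $e_{l-1},e_l>0$, whereas a zero block has $e_{l-1}=e_l\le0$. The two kinds cannot be adjacent. So all blocks are nonzero, and the minimizer is interior. Since $\sum_l\Delta_l\le1/2$, the recursion \eqref{eq:rec} shows that the $e_l$ lie within a factor $2$ of each other.

The estimates on $u_l$, $v_l$, $p_{l+1}$ and $a_1p_{l+1}m_l-\lambda$ follow from \eqref{eq:chi}, \eqref{eq:kkt} and $a_1/2\le\sqrt\psi\le a_1$. Hence $\Delta_l=k_lv_la(t_l)\asymp k_lt_l^2$, and \eqref{eq:e} gives the order of $e_l$. Finally, \eqref{eq:kkt} shows that $y-z_{n+1}=p_{n+1}\le\eta/\sqrt2$. Therefore $\sum_l\Delta_l\asymp1$.
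\end{proof}

For $a=\tanh$, the lemma also applies to every unconstrained minimizer of $H$, after some units are negated. Indeed, oddness allows us to assume that all $t\ge0$. Since $S\le\eta<1$, each block has a positive derivative, so every $p_l$ has the sign of $y-z_{n+1}$. If this sign were not positive, then $\lambda v=p_{l+1}a(t)$ would give $v\le0$ for all units, and so $z_{n+1}\le1<y$, a contradiction. Hence all $v\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:local} for regular $a$]
Apply Lemma~\ref{lem:chain} with $n=L$ and $k_l=w$. The numbers $wt_l^2+t_l^j$ are comparable, so the $t_l$ are comparable, and every unit has mass $\asymp1/(Lw)$. By Proposition~\ref{prop:mag}, for large $L$, closing a unit gate raises $C$ by at least $c/(Lw)$, and closing a block gate raises it by at least $c/L$. The prices saved are $r=\nu/(Lw)$ and $\rho+rw=\nu(1+\alpha)/L$. For $c_0<c$, all gate derivatives are negative, and the criterion applies. The claim about $H^\star$ for $\tanh$ follows from the preceding paragraph.
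\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Apply Lemma~\ref{lem:chain} with $k_l=1$ and $n=\lfloor c_1L^{2/3}\rfloor$. Each unit has mass $s\asymp1/n$. Place these blocks in the starting network, and give all other units zero weights. In the $n$ blocks used, close the other unit gates; their derivatives equal $r>0$. In the remaining blocks, close the block gate and open the unit gates; the block gate derivatives equal $\rho+rw>0$.

For an active unit, \eqref{eq:psi} gives $g=-p_{l+1}+O(s)$ in Lemma~\ref{lem:exp}. Since $a''(0)<0$, we have $Q=\frac12a''(0)gv_lt_l^2\ge cn^{-3/2}$ for large $n$. By \eqref{eq:del},
\[
\phi(0)-\phi(1)-\lambda s\ge cn^{-3/2}.
\]
For small $c_1$, this exceeds $\nu(1+\alpha)/L\ge\rho+r$. So $\cL_g$ has negative derivatives in the gates of the unit and of its block, and the criterion applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
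The upper bounds follow from Theorem~\ref{thm:opt}(a) and $D\le L$. For the lower bounds, consider inserting a unit that reads a state $z$, where $m=\norm{\bar z}$, at a position where the derivative of the loss in its output is $-p$. Give it the weights $u=\sqrt s\,\bar z/m$ and $v=\sqrt s$, with $s\le1$. Since $a_1=1$ and $Q=0$, Lemma~\ref{lem:exp} shows that $H$ changes by $-(pm-\lambda)s+O(s^2)$. If $0<pm-\lambda\le M$, a suitable $s$ lowers $H$ by at least
\begin{equation}\label{eq:gain}
c\,(pm-\lambda)^2.
\end{equation}
For the empty network this is a positive constant, so $D\ge1$ for large $L$.

The active part of a global minimizer of $\cL$ minimizes $H$ for its own widths $k_1,\dots,k_D$. Lemma~\ref{lem:chain} with $j=2$ gives $e_l\asymp k_lt_l^2\asymp1/D$. If $D<L$, move the active blocks to the front and append a block with one unit. There $pm-\lambda=\lambda(\exp(e_D)-1)\asymp1/D$, so optimality and \eqref{eq:gain} imply $cD^{-2}\le\rho+r$. This proves the bound on $D$.

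If $k_l<w$, insert a unit into block $l$. There $pm-\lambda\asymp t_l^2\asymp1/(Dk_l)$, so $c(Dk_l)^{-2}\le r$. Consequently $K\ge D\min_lk_l\ge\min\{Dw,cr^{-1/2}\}\ge c\sqrt{Lw}$.
\end{proof}

\subsection{A Scalar ReLU Network}
\begin{proof}[Proof of Theorem~\ref{thm:local} for the ReLU, and of Theorem~\ref{thm:sharp}(b)]
Take $x=1$, $y=1.1$, $\ell=|z-y|$ and $\lambda=1$. Let $f(z)=(1+z^2)^{-1/2}$, and define
\[
R_n=\min\Big\{\sum_{l=1}^nf(\zeta_l)(\zeta_{l+1}-\zeta_l)\ :\ 1=\zeta_1\le\dots\le\zeta_{n+1}=y\Big\}<0.1.
\]
We claim that $R_n$ is the minimum of $H$ over networks with $n$ blocks, for any positive widths.

A block of mass $s^l$ moves the state by at most $s^l/f(z_l)$. If $H\le0.1$, then $|z_l-1|\le\sqrt2(e^{0.1}-1)<1$, so all states are positive. Put $\zeta_l=\min\{y,\max_{k\le l}z_k\}$. Whenever $\zeta_{l+1}>\zeta_l$, we have $0<z_l\le\zeta_l$ and $z_{l+1}\ge\zeta_{l+1}$. Thus $s^l\ge f(\zeta_l)(\zeta_{l+1}-\zeta_l)$ for all $l$. The loss is at least $y-\zeta_{n+1}\ge f(\zeta_n)(y-\zeta_{n+1})$, and so $H\ge R_n$. Conversely, any partition is realized with zero loss by giving block $l$ exactly $k$ identical units with
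\[
u=\sqrt s\,f(\zeta_l)\bar\zeta_l,\qquad v=\sqrt s,\qquad s=f(\zeta_l)(\zeta_{l+1}-\zeta_l)/k.
\]
This proves the claim.

In an optimal partition all steps $\Delta_l=\zeta_{l+1}-\zeta_l$ are positive, since splitting a step strictly lowers the sum. Stationarity in $\zeta_l$ gives $f(\zeta_{l-1})-f(\zeta_l)=-f'(\zeta_l)\Delta_l$. As $\log(-f')$ is Lipschitz on $[1,y]$, we obtain $|\log(\Delta_l/\Delta_{l-1})|\le M\Delta_{l-1}$. Hence $\Delta_l\asymp1/n$.

Take $n=L$ and $k=w$, so that every unit has mass $\asymp1/(Lw)$. Switching off units of total mass $s$ in one block lowers its output by at least $\sqrt2\,s$. Each later block is the identity plus a nondecreasing function, so the loss rises by at least $\sqrt2\,s$. After subtracting $\lambda s$, at least $(\sqrt2-1)s$ remains. For small $c_0$, all gate derivatives of both $\cL$ and $\cL_g$ are therefore negative, and the criterion applies.

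Finally, $-f'\asymp1$ on $[1,y]$, so each sum above exceeds $I=\int_1^yf$ by an amount $\asymp\sum_l\Delta_l^2$. Hence $R_n-I\asymp1/n$. A network with $\lceil\sqrt L\rceil$ blocks of one unit has $\cL\le I+M/\sqrt L$, while the empty network has $\cL=0.1>I$. A global minimizer thus has $D\ge1$ and $c/D\le M/\sqrt L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(c)}
Let $x$ be uniform on $\{-1,1\}^{2n}$, let $\epsilon=(2n)^{-1/2}$, and put $y_i=x_i+\epsilon a(\epsilon x_i)$. Use $\ell=\frac12\norm{z-y}^2$ for regular $a$, and $\ell=\norm{z-y}$ for the ReLU. Assumption (A1) holds for large $n$, since $\E(u\cdot x)^6\le15\norm u^6$. The labels are fitted exactly by $2n$ units, one for each coordinate, in any arrangement. Their total mass is one, and they fit in $\lceil2n/w\rceil$ blocks.

We can write $y-x=\mu\mathbf 1+\sigma x$, where $\sigma=\frac\epsilon2(a(\epsilon)-a(-\epsilon))\ge c/n$. For a deterministic network with at most $n$ active units, $z^{L+1}-x$ lies in the span of their vectors $v_i$. Let $\Pi$ be an orthogonal projection of rank $n$ that annihilates this span. Then $\norm{z^{L+1}-y}\ge\norm{\Pi(y-x)}$. By the symmetry of $x$,
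\[
\E\norm{\Pi(y-x)}^2\ge\sigma^2n,\qquad\E\norm{\Pi(y-x)}\ge\sigma\,\E\norm{\Pi x}\ge\sigma\,\frac{\E\norm{\Pi x}^2}{\sqrt{2n}}=\sigma\sqrt{n/2}.
\]
Such a network therefore has loss at least $\delta=cn^{-q}$, where $q=1$ for regular $a$ and $q=1/2$ for the ReLU. In both cases $\gamma=1/(1+q)$.

Choose $n=\lfloor c_1(Lw)^\gamma\rfloor$ and $\lambda=\delta/4$. The price of the exact fit is at most
\[
2nr+\rho\Big(\frac{2n}{w}+1\Big)=\frac{2\nu(1+\alpha)n}{Lw}+\frac{\nu\alpha}{L}.
\]
Because $w\le L$, we have $n^q\le c_1^qL$. So for small $c_1$ this price is at most $\delta/4$, and $2n\le Lw$. Hence $\min\cL\le\delta/2$, and every global minimizer has $S\le2$ and $K>n$.\qed

\begin{thebibliography}{99}
\bibitem{GS} V. F. I. Guenter and A. Sideris. Complexity-aware training of deep neural networks for optimal structure discovery. arXiv:2411.09127, 2024.
\bibitem{GSunit} V. F. I. Guenter and A. Sideris. Robust learning of parsimonious deep neural networks. \emph{Neurocomputing}, 566, 2024.
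\bibitem{GSlayer} V. F. I. Guenter and A. Sideris. Concurrent training and layer pruning of deep neural networks. arXiv preprint, 2024.
\bibitem{LWK} C. Louizos, M. Welling and D. P. Kingma. Learning sparse neural networks through $L_0$ regularization. \emph{ICLR}, 2018.
\bibitem{AK} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55, 2006.
\bibitem{BGK} E. Butkus, K. Garz\'on Gupta and N. Kriegeskorte. Growing a neural network in breadth, depth, and time. arXiv:2605.25174, 2026.
\bibitem{Nik} M. Nikolova. Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer. \emph{SIAM J. Imaging Sciences}, 6, 2013.
\bibitem{HM} H. Hazimeh and R. Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. \emph{Operations Research}, 68, 2020.
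\bibitem{OBD} Y. LeCun, J. Denker and S. Solla. Optimal brain damage. \emph{NIPS}, 1989.
\bibitem{Jac} A. Jacot, E. Golikov, C. Hongler and F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. arXiv:2205.15809, 2022.
\bibitem{NN} J. Nakhleh and R. D. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.
\bibitem{Boix} E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.
\bibitem{WWZ} H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Bar} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Information Theory}, 39, 1993.
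\bibitem{EMW} W. E, C. Ma and Q. Wang. A priori estimates of the population risk for residual networks. arXiv:1903.02154, 2019.
\bibitem{Chi} L. Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167, 2025.
\bibitem{CCM} L.-P. Chaintron, L. Chizat and J. Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026.
\end{thebibliography}
\end{document}
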